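# ROUGHNESS ACTS AS MEMORY: EXACT MINIMAX VARIANCES FOR MULTI-STEP PREDICTION IN MARKOVIAN STRUCTURES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $Y_0,\dots,Y_k$ be a first-order Markov chain whose intermediate states lie on a $d$-dimensional torus. Its transition densities are bounded above and below and belong to a known Hölder ball of order $s$. We find the exact asymptotic minimax variance, over small uniform neighborhoods, for estimating the expectation of any bounded function of the path. The data may be independent paths or one stationary time series. Unless $d/(2s)$ is one of the integers $2,\dots,k$, this variance is the information bound for Markov chains of order $r=\min\{k,\max(1,\lfloor d/(2s)\rfloor)\}$. It is attained by an explicit estimator that is a multistage smoother when $r=1$ and the direct estimator when $r=k$. For independent paths, a corresponding result gives the best variance term in kernel estimation of $E(Y_k\mid Y_0=x)$.

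*Key words and phrases:* Direct and iterated prediction, local asymptotic minimax risk, Markov chain, multistage smoother, $U$-statistic.

## 1. Introduction

We ask how much a Markov assumption is worth in nonparametric multi-step prediction. Let $X=Y_0,Y_1,\dots,Y_{k-1},Y_k=Z$ be a first-order Markov chain, with $k\ge2$. The response $Z$ is to be predicted from $X$ alone, but the training data also contain the intermediate states. The quantities wanted are the curve $m(x)=E(Z\mid X=x)$ and expectations
$$\theta=E\,G(Y_0,\dots,Y_k).$$
Examples of $\theta$ are $k$-step transition frequencies, lagged moments, and the probability of crossing a barrier within $k$ steps.

Two sampling schemes are treated. In the *record model* we observe $n$ independent copies $W_i$ of the path, as in a panel or a validation study. In the *series model* we observe one stationary, time-homogeneous chain, and $W_i=(Y_i,\dots,Y_{i+k})$, $i=1,\dots,n$, are its overlapping windows.

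A direct estimator averages $G(W_i)$, or smooths $Z$ on $X$. For $k=2$, Chen (1996) showed that smoothing one stage at a time replaces $\mathrm{Var}(Z\mid X)$ by $\mathrm{Var}\{E(Z\mid Y_1)\mid X\}$ in the risk. He suggested the same device for longer chains and vector-valued states, and Chen, Yang and Hafner (2004) carried it to time series. For $\theta$, the empirical mean is efficient when $k=1$ (Greenwood and Wefelmeyer (1995)). For $k\ge2$, Schick and Wefelmeyer (2002) found the smaller information bound and estimators attaining it at a fixed law. Finite-state and linear comparisons are given by Cheikhi and Russo (2023) and Somalwar et al. (2026). The common conclusion is that one should iterate when the model is correct (Marcellino, Stock and Watson (2006)). Compromises such as that of Sutton (1988) have been justified by misspecification (Duan and Wainwright (2022)).

However, information bounds need not be attainable uniformly over a model (Ritov and Bickel (1990), Robins and Ritov (1997)). For quadratic and bilinear functionals, the root-$n$ rate is lost when the smoothness $s$ falls below $d/4$ (Bickel and Ritov (1988), Robins et al. (2009, 2015)). In our problem that rate is never lost, because the empirical mean has it. The question is which variance can be guaranteed.

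We show that the answer is a staircase. Suppose the transition densities are Hölder of order $s$ and are bounded above and below. For $s>d/4$ the classical bound is correct. For $d/6<s<d/4$ the correct bound is the one for second-order chains, for $d/8<s<d/6$ it is the one for third-order chains, and so on. For $s<d/(2k)$ no estimator improves on the direct one in the local minimax sense. Thus a compromise between iterated and direct prediction can be optimal although the first-order model is exactly true. We know of no earlier result that identifies this hierarchy.

The mechanism is as follows. A sample of size $n$ does not resolve a state below the scale $n^{-1/d}$. At that scale a Hölder density may vary by $n^{-s/d}$. A signal relayed through the unresolved digits of successive states therefore has strength $n^{-\ell s/d}$ after $\ell$ transitions. It looks like memory of length $\ell$, and it exceeds the sampling error when $\ell s<d/2$. Hiding dependence in the fine digits of one conditioning variable is the idea behind the hardness theorem of Shah and Peters (2020). That discretizing a Markov process creates memory is familiar in molecular dynamics, where corrections for it are in use (Nüske et al. (2017), Lorpaiboon et al. (2024)). Our bias expansion is of the Mori-Zwanzig type used in the latter paper.

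We now define the estimator. Write $\omega=(y_0,\dots,y_k)$, and let $\hat p_t$ be a pilot estimator of the density $p_t$ of $Y_t$. For a measure $\nu$ on paths, a kernel $\kappa_h$ and $0<t<k$, put
$$S_tF(\omega)=\frac1{\hat p_t(y_t)}\int\kappa_h(y_t-y_t')F(\omega')\,\nu(d\omega'),\qquad T_t=I-(I-S_t)^J.\tag{1}$$
Thus $S_t$ is a Nadaraya-Watson smoother on $Y_t$, and $T_t$ is its repeated "twicing" (Tukey (1977)).

Suppose first that $G=\prod_tg_t(y_t)$, where $g_0,g_k$ are bounded and the other factors are smooth. For $A\subset\{1,\dots,k-1\}$, let $T_t^A=T_t$ if $t\in A$ and $T_t^A=I$ otherwise. Define
$$\Phi_A(\nu)=\int g_0\,T_1^Ag_1\,T_2^Ag_2\cdots T_{k-1}^Ag_{k-1}\,g_k\,d\nu,$$
where each operator acts on everything to its right. This functional smooths at the stages in $A$ and follows the observed paths through the other stages.

Let $\Theta_r(x)=\sum_Ac_A\prod_{t\in A}x_t$ be the multilinear polynomial that, on $\{0,1\}^{k-1}$, is the indicator that $x$ has no $r$ consecutive zeros. Set
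$$\Phi(\nu)=\sum_Ac_A\Phi_A(\nu).\tag{2}$$
This is a finite sum of terms $\int H\,d\nu^N$. The estimator $\hat\theta_r$ replaces each term by the average of $H$ over $N$-tuples of distinct records. In the series model it uses distinct blocks, as described in the Appendix.

For $r=1$ every stage is smoothed, which gives a bias-corrected form of Chen's estimator. For $r=k$ no stage is smoothed. For $k=3$, $r=2$ and $g_1=g_2=1$, the operator used is $T_1+T_2-T_1T_2$.

For a general bounded $G$, take finite sums $G_j$ of such products that converge to $G$ in $L^2$. Apply (2) to $G_j$ and the empirical mean to $G-G_j$, and let $j\to\infty$ sufficiently slowly.

Section 2 states the results, Section 3 evaluates the staircase in an example, and Section 4 gives a summary. The conditions and proofs are in the Appendix.

## 2. Asymptotic Properties

Let $\mathcal P$ be the class of laws described in Conditions (C1)-(C2), for either sampling scheme. In brief, the intermediate states lie on the $d$-torus, and the densities $q_t$ lie between $1/B$ and $B$ and have $C^s$ norm at most $B$ in each torus argument. Let $\mathcal P(P^\circ,\varepsilon)$ consist of the members of $\mathcal P$ whose densities are uniformly within $\varepsilon$ of those of $P^\circ$.

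For $1\le r\le k$, define
$$\Delta_t=E(G\mid Y_{t-r},\dots,Y_t)-E(G\mid Y_{t-r},\dots,Y_{t-1}),\qquad\varphi_r=\sum_{t=0}^k\Delta_t,$$
where states with negative index are omitted. Let
$$\sigma_r^2(P)=\mathrm{Var}\,\varphi_r(W_1)\quad\text{(records)},\qquad\sigma_r^2(P)=\sum_{i\in\mathbb Z}\mathrm{Cov}\{\varphi_r(W_0),\varphi_r(W_i)\}\quad\text{(series)}.$$
By Lemma 5, $\sigma_r^2(P)$ is the information bound at $P$ in the model of all Markov chains of order $r$. It is nondecreasing in $r$, and $\sigma_k^2$ is the asymptotic variance of the empirical mean.

**Theorem 1.** *Assume* (C1)-(C3), *in either sampling scheme, and let $G$ be bounded. Suppose that $r=k$, or that $(r+1)s>d/2$ and the constant $\eta$ in* (C3) *satisfies $(1-\eta)(r+1)s>d/2$. Then*
$$\sup_{P\in\mathcal P}\ n\,E_P\Big\{\hat\theta_r-\theta-\frac1n\sum_{i=1}^n\varphi_r(W_i)\Big\}^2\to0.$$
*Hence $\sqrt n(\hat\theta_r-\theta)$ is asymptotically normal, and $nE_P(\hat\theta_r-\theta)^2-\sigma_r^2(P)\to0$ uniformly on $\mathcal P$.*

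**Theorem 2.** *Assume* (C1)-(C2), *in either sampling scheme, and let $G$ be bounded. Suppose that $r=1$ or $rs<d/2$. Then for every $P^\circ\in\mathcal P$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P(P^\circ,\varepsilon)}n\,E_P(\tilde\theta-\theta)^2\ge\sigma_r^2(P^\circ),$$
*where the infimum is over all estimators.*

Below, $\lim_\varepsilon\lim_n$ means that the stated value is obtained with both $\liminf_n$ and $\limsup_n$.

**Corollary 1.** *Assume* (C1)-(C2), *let $G$ be bounded, and let $d/(2s)\notin\{2,\dots,k\}$. Then for every $P^\circ\in\mathcal P$,*
$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\inf_{\tilde\theta}\sup_{P\in\mathcal P(P^\circ,\varepsilon)}nE_P(\tilde\theta-\theta)^2=\sigma_r^2(P^\circ),\qquad r=\min\Big\{k,\max\Big(1,\Big\lfloor\frac d{2s}\Big\rfloor\Big)\Big\}.$$
*If $d/(2s)=j\in\{2,\dots,k\}$, the lower and upper limits lie between $\sigma_{j-1}^2(P^\circ)$ and $\sigma_j^2(P^\circ)$.*

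**Proof.** The stated $r$ satisfies the hypotheses of both theorems, and $\sigma_r^2$ is continuous by Lemma 5. In the critical case, apply Theorem 1 with $r=j$ and Theorem 2 with $r=j-1$. ∎

There is no conflict with efficiency at a fixed law. Theorem 2 says that if $s<d/4$ and $\sigma_2^2>\sigma_1^2$, the classical bound cannot be attained uniformly on any of the neighborhoods $\mathcal P(P^\circ,\varepsilon)$.

We turn to the prediction curve, in the record model with scalar $X$. Let $K_b(\cdot)=K(\cdot/b)/b$, $k_1=\int K^2$ and $k_2=\int v^2K(v)dv$, and let $p_X$ be the density of $X$. Put
$$f_t(y)=E(Z\mid Y_t=y),\qquad u_r(x)=\mathrm{Var}\{f_r(Y_r)\mid X=x\},\qquad m_b(x)=\frac{E\{K_b(x-X)Z\}}{E\,K_b(x-X)}.$$
The direct and multistage smoothers with final bandwidth $b$ are both asymptotically centered at $m_b(x)$. They differ in their variance about this center.

Let $\hat m_r(x)$ be $\hat\theta_r$ for $G=K_b(x-X)Z$, divided by the average of $K_b(x-X_i)$ over the same records. Truncate it to $[-2,2]$, with the value zero if the denominator vanishes.

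**Theorem 3.** *Assume* (C1)-(C4), *and let $nb\asymp n^\gamma$ with $0<\gamma<1$. Let $p_X$, $m$ and $u_r$ belong to $P^\circ\in\mathcal P$ and be continuous at $x$. Put $V_r=k_1u_r(x)/p_X(x)$.*

(a) *If $r=k$ or $(1-\eta)(r+1)s>\gamma d/2$, then*
$$\lim_{\varepsilon\to0}\lim_{n\to\infty}\sup_{P\in\mathcal P(P^\circ,\varepsilon)}nb\,E_P\{\hat m_r(x)-m_b(x)\}^2=V_r.$$

(b) *If $r=1$ or $rs<\gamma d/2$, then for every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde m}\sup_{P\in\mathcal P(P^\circ,\varepsilon)}nb\,E_P\{\tilde m-m_b(x)\}^2\ge V_r.$$

**Corollary 2.** *Under the conditions of Theorem* 3(a) *with $b\asymp n^{-1/5}$, let $m$ and $p_X$ be twice continuously differentiable near $x$. Put $D(x)=k_2^2\{m'(x)p_X'(x)/p_X(x)+m''(x)/2\}^2$. Then*
$$E\{\hat m_r(x)-m(x)\}^2=\frac{V_r}{nb}+b^4D(x)+o(n^{-4/5}).$$
*If $V_rD(x)>0$ and $u_k$ is continuous at $x$, the minimized asymptotic mean squared errors of the direct smoother and of $\hat m_r$ have ratio $\{u_k(x)/u_r(x)\}^{4/5}$.*

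**Proof.** Combine the expansion (10) in the Appendix with the usual Taylor expansion of $m_b(x)-m(x)$, and minimize over $b$. ∎

For $k=2$ and $r=1$ this is the ratio found by Chen (1996). In a longer chain with $rs<2d/5<(r+1)s$, the best variance term is that of an oracle who knows $f_r$ rather than $f_1$. The noise added after stage $r$ can be removed, and the noise added up to stage $r$ cannot.

## 3. A Numerical Example

Consider the record model with all states on the torus, and write $y^{(1)}$ for the first coordinate of $y$. Let $Y_0$ be uniform, and take
$$q_t(y,y')=1+2\rho\cos2\pi(y'-y)^{(1)},\qquad G=\cos2\pi(Y_k-Y_0)^{(1)},\qquad0<\rho<1/2.$$
Take $B$ large enough that this law belongs to $\mathcal P$. The increments are independent, so
$$E(G\mid Y_{t-j},\dots,Y_t)=\rho^{k-j}\cos2\pi(Y_t-Y_{t-j})^{(1)}.$$
Its second moment is $v_j=\rho^{2(k-j)}/2$ for $j\ge1$, and $v_0=\rho^{2k}$. Therefore
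$$\sigma_r^2=v_r-v_0+(k-r)(v_r-v_{r-1}).$$

Table 1. Local minimax variances for $k=4$ and $\rho=0.4$, computed from the formula above

| assumed smoothness | $r$ | $\sigma_r^2$ | gain $\sigma_4^2/\sigma_r^2$ over the direct estimator |
|---|---|---|---|
| $s>d/4$ | 1 | 0.00557 | 89.6 |
| $d/6<s<d/4$ | 2 | 0.03365 | 14.8 |
| $d/8<s<d/6$ | 3 | 0.14654 | 3.41 |
| $s<d/8$ | 4 | 0.49934 | 1 |

As $\rho\to0$, we have $\sigma_r^2\sim(k-r+1)\rho^{2(k-r)}/2$. Every step of the staircase can therefore change the risk by an arbitrarily large factor. The central law here is smooth. The loss comes from the rougher laws near it, which the model does not exclude.

## 4. Summary

For first-order chains with Hölder transition densities bounded above and below, we have found the local asymptotic minimax variance of every bounded path expectation, apart from finitely many critical values of $s$. Dimension and smoothness determine an effective Markov order $r$, and the estimator (2) of that order is optimal. The result holds for independent records and for a stationary time series. For Lipschitz densities, full iteration is optimal when $d\le3$, and the effective order exceeds one when $d\ge5$.

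The estimator uses $s$ and $B$, and we have not studied adaptation to them. The constant at the critical values is only bracketed. Theorem 3 determines the best variance term at a given bandwidth, without smoothness of the transition density in $x$. It does not give the minimax constant for $m(x)$ over a smoothness class.

## Appendix. Conditions and Proofs

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ and $s>0$. The norm $\|v\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest of them.

**(C1)** In the record model, $Y_1,\dots,Y_{k-1}\in\mathbb T$, while $Y_0$ and $Y_k$ lie in arbitrary standard Borel spaces with reference probability measures. A record has density $q_0(y_0)\prod_{t=1}^kq_t(y_{t-1},y_t)$. In the series model all states lie in $\mathbb T$, there is one transition density $q$, and the chain is stationary.

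**(C2)** For a known $B>1$, each of these densities lies between $1/B$ and $B$. Each transition density has $C^s$ norm at most $B$ in each torus argument, the other argument being fixed. In the record model no smoothness in $y_0$ or $y_k$ is required.

**(C3)** The kernel $\kappa$ is symmetric, Lipschitz and compactly supported. It has integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Its rescaled and periodized version is $\kappa_h$, where $h=n^{-(1-\eta)/d}$ and $0<\eta<1$. The integer $J$ is even and at least $16\max(1,2s/d)$.

The pilots use $n_0=\lceil\sqrt n\rceil$ records, which are then set aside. Each pilot is the kernel density estimator with bandwidth $n_0^{-1/(4d)}$, moved to a uniformly nearest member (up to $1/n$) of $\{v:v\ge1/B,\ \|v\|_{C^s}\le B\}$.

In the series model, form blocks of $l=\lceil\log n\rceil^3$ consecutive windows, separated by $\lceil\log n\rceil^2$ time steps. The pilots use one window from each of the first $n_0$ blocks. Each $H$ is averaged over tuples of windows from distinct remaining blocks.

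**(C4)** The sampling scheme is the record model, $X\in[0,1]$ with Lebesgue reference measure, $|Z|\le1$ and $0<x<1$. The kernel $K$ is a bounded symmetric density with compact support.

Write $Q_tv(y)=\int q_t(y,y')v(y')dy'$ and $E_t=E(\cdot\mid Y_t)$. Constants and $o(\cdot)$ terms are uniform over $\mathcal P$. In the series model, the bound $q\ge1/B$ gives uniform geometric mixing. In particular,
$$\mathrm{Var}\sum_ic_iF(W_i)\le C\,EF(W_1)^2\sum_ic_i^2.\tag{3}$$

Hoeffding's inequality on a grid gives $\|\hat p_t-p_t\|_\infty\le Cn^{-c}$, with $c=\min\{1/16,s/(8d)\}$, outside an event whose probability is smaller than any power of $n$. Our statistics are bounded by a power of $n$, so this event can be ignored, and we condition on the pilots. In Lemmas 2-4, $G=\prod g_t$, $P$ is the law of one record or window, and the constants do not depend on $g_0$.

**Lemma 1.** *Let $\Lambda v=\alpha\,\kappa_h*(\beta v)$, where $\alpha,\beta$ are bounded in $C^s$ and $\alpha\beta=p_t/\hat p_t$. Then $\Lambda$ is bounded on $L^\infty$ and on $C^s$. For each fixed $j\ge1$,*
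$$\|(I-\Lambda)^jv\|_\infty=o(1)\|v\|_{C^s},\qquad\|(I-\Lambda)^{J/2}v\|_\infty\le Ch^s\|v\|_{C^s}.$$

**Proof.** Boundedness is immediate. We have $(I-\Lambda)v=(1-\alpha\beta)v+\alpha\{\beta v-\kappa_h*(\beta v)\}$, and the last term is $O(h^s\|v\|_{C^s})$. By induction, $\|(I-\Lambda)^jv\|_\infty\le C(n^{-cj}+h^s)\|v\|_{C^s}$. Finally, $n^{-cJ/2}\le n^{-s/d}\le h^s$. ∎

When $\nu=P$, we have $S_t=\Lambda_tE_t$ with $\Lambda_tv=\kappa_h*(p_tv)/\hat p_t$. Hence $T_t=(I-D_t)E_t$, where $D_t=(I-\Lambda_t)^J$. The adjoint of $S_t$ in $L^2(P)$ is $S_t^*=\Lambda_t^*E_t$, with $\Lambda_t^*v=\kappa_h*(p_tv/\hat p_t)$. Lemma 1 applies to $\Lambda_t$, to $\Lambda_t^*$ and to the Lebesgue transpose of $\Lambda_t$.

**Lemma 2.** *We have $|\Phi(P)-\theta|\le C\|g_0\|_1h^{(r+1)s}$. If $r=k$, then $\Phi(P)=\theta$.*

**Proof.** By the Markov property,
$$\Phi_A(P)=\int q_0g_0\,Q_1O_1g_1\,Q_2O_2g_2\cdots O_{k-1}g_{k-1}\,Q_kg_k,$$
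where $O_t=I-D_t$ for $t\in A$ and $O_t=I$ otherwise. For $x\in\{0,1\}^{k-1}$, let $\Omega(x)$ be the same expression with $O_t=I-D_t$ if $x_t=1$ and $O_t=D_t$ if $x_t=0$. Multilinearity gives
$$\theta=\sum_x\Omega(x),\qquad\Phi(P)=\sum_x\Theta_r(x)\Omega(x).$$
The difference consists of terms with $r$ consecutive factors $D_t,\dots,D_{t+r-1}$. There are no such terms when $r=k$.

The operator $g_jQ_{j+1}$ maps $L^\infty$ boundedly into $C^s$. So $D_jg_jQ_{j+1}$ has norm $O(h^s)$ on $L^\infty$. In $Q_tD_tg_tQ_{t+1}$, transpose $J/2$ of the factors $I-\Lambda_t$ onto $q_t(y,\cdot)$. Lemma 1, applied on both sides, shows that this operator has norm $O(h^{2s})$. The other $r-1$ members of the run each contribute $O(h^s)$, and all remaining operators are bounded. ∎

**Lemma 3.** *Let $\Phi'(\omega)$ be the derivative of $\Phi$ at $P$ in the direction of the point mass at $\omega$. Uniformly in $\omega$,*
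$$\Phi'(\omega)=\theta+\varphi_r(\omega)+o(1)\{|g_0(y_0)|+\|g_0\|_1\}.$$

**Proof.** Fix $A$. Define $F_k=g_k$ and $F_t=T_t^A(g_tF_{t+1})$. Define also $U_1=g_0$ and $U_{t+1}=g_t(T_t^A)^*U_t$. The product rule gives
$$\Phi_A'=g_0F_1+\sum_{t\in A}\sum_{j=0}^{J-1}\big\{S_t^*(I-S_t^*)^jU_t\big\}\big\{(I-S_t)^{J-1-j}(g_tF_{t+1})\big\}.$$

The function $F_{t+1}$ is bounded and depends only on states after time $t$. The function $U_t$ depends only on states before time $t$, and $E|U_t|\le C\|g_0\|_1$. By (C2), $E_t(g_tF_{t+1})$ and $E_tU_t$ have $C^s$ norms $O(1)$ and $O(\|g_0\|_1)$, respectively. Lemma 1 and induction therefore allow us to replace every $S_t$ and $S_t^*$ by $E_t$, with the stated error.

After this replacement only $j=0$ contributes, since $E_t(I-E_t)=0$. Let $A=\{t_1<\dots<t_N\}$ and $t_{N+1}=k$. By the Markov property, the resulting expression is
$$E(G\mid Y_0,\dots,Y_{t_1})+\sum_{i=1}^N\{E(G\mid Y_{t_i},\dots,Y_{t_{i+1}})-E(G\mid Y_{t_i})\}.$$
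Let $\ell_A(t)$ be the largest element of $A\cup\{0\}$ below $t$. By telescoping, the last display equals
$$E(G\mid Y_0)+\sum_{t=1}^k\{E(G\mid Y_{\ell_A(t)},\dots,Y_t)-E(G\mid Y_{\ell_A(t)},\dots,Y_{t-1})\}.$$

For $0\le\ell<t$, the sum $\sum_Ac_A1\{\ell_A(t)\le\ell\}$ is the value of $\Theta_r$ at the vector with zeros exactly at $\ell+1,\dots,t-1$. That value is $1\{\ell\ge t-r\}$. Summation against $c_A$ therefore replaces $\ell_A(t)$ by $\max(t-r,0)$. Since $\sum_Ac_A=1$, the result is $\theta+\varphi_r$. ∎

**Lemma 4.** *Let $H$ be the kernel of a term of degree $N$ in* (2), *evaluated at independent records. If $\mathcal I\subset\{1,\dots,N\}$ has $j\ge2$ elements, then*
$$E\{E(H\mid W_i,\ i\in\mathcal I)\}^2\le C\|g_0\|_2^2\,h^{-d(j-1)}.$$

**Proof.** For some times $t_1,\dots,t_{N-1}$,
$$|H|\le C|g_0(y_{0,1})|\prod_{i=1}^{N-1}|\kappa_h(y_{t_i,i}-y_{t_i,i+1})|,$$
where the second subscript labels the record. Each kernel is at most $Ch^{-d}$ and has bounded integral over either of its two records.

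Integrating the records after $\max\mathcal I$ gives a bounded factor. Integrating those before $\min\mathcal I$, if there are any, gives at most $C\|g_0\|_1$. Integrating the records between two consecutive elements of $\mathcal I$ gives a function of those two records that is again at most $Ch^{-d}$ and has bounded integral over the later record.

There are $j-1$ such functions. In the square of their product, bound one copy of each by $Ch^{-d}$, and integrate the other copies starting from the last record. ∎

A *score of order $r$* at time $t$ is a square-integrable function $\zeta_t$ of $(Y_{t-r},\dots,Y_t)$ with conditional mean zero given the past. For records, write $\zeta=\sum_{t=0}^k\zeta_t$. For a series, the $\zeta_t$, $t\in\mathbb Z$, are the shifts of one function $\zeta=\zeta_0$.

**Lemma 5.** *There is a bounded score $\zeta^*$ of order $r$ such that $E(\zeta^*)^2=\sigma_r^2$ and*
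$$\sum_{t\le k}E(G\zeta_t)=E(\zeta^*\zeta)\tag{4}$$
*for every score $\zeta$ of order $r$. In the series model, $\sum_{i=1}^n\varphi_r(W_i)=\sum_{i=1}^n\zeta_i^*+O(1)$. In both models, $\sigma_r^2$ is continuous on $\mathcal P$ for the uniform distance.*

**Proof.** By the Markov property, $\Delta_t$ is a score for $1\le t\le k$, and $E(G\zeta_t)=E(\Delta_t\zeta_t)$. For records this also holds at $t=0$, and we take $\zeta^*=\varphi_r$.

For a series, let $v=\sum_{j\ge0}Q^j\Delta_0$, so that $v-Qv=\Delta_0$. Let $\zeta^*$ be $v(Y_0)-Qv(Y_{-1})$ plus the sum over $1\le t\le k$ of $\Delta_t$ shifted back by $t$. The statement about partial sums follows by telescoping, and it gives $E(\zeta^*)^2=\sigma_r^2$. For $j\ge0$ we have $E(G\zeta_{-j})=E\{Q^j\Delta_0(Y_0)\zeta_0\}$, which gives (4).

Uniform convergence of the transition densities implies that of the stationary densities, and hence that of all the conditional expectations involved. The series defining $v$ converges uniformly over $\mathcal P$. This proves continuity. ∎

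**Proof of Theorem 1.** Consider first records and a product $G$. In the Hoeffding decomposition of $\hat\theta_r$, the mean is $\Phi(P)$ and the linear term is the average of $\Phi'-E\Phi'$. By Lemma 4, the terms of order $j\ge2$ have variance at most
$$C\|g_0\|_2^2n^{-j}h^{-d(j-1)}=o(\|g_0\|_2^2/n).$$
Setting aside $n_0=o(n)$ records has a negligible effect. Lemmas 2 and 3 give
$$E\Big\{\hat\theta_r-\theta-\frac1n\sum_i\varphi_r(W_i)\Big\}^2\le C\|g_0\|_1^2h^{2(r+1)s}1\{r<k\}+o(\|g_0\|_2^2/n).\tag{5}$$
The right side is $o(1/n)$.

In the series model, the joint law of the blocks is within $n(1-1/B)^{\log^2n}$ of the product law in total variation. We may therefore treat the blocks as independent. The estimator is a $U$-statistic in the blocks, with mean $\Phi(P)$. Its linear term is the average of $\Phi'-E\Phi'$ over the windows used.

By Jensen's inequality and Lemma 4, its terms of order $j\ge2$ have variance $O\{(l/n)^jh^{-d(j-1)}\}=o(1/n)$. By (3), the error in Lemma 3 and the omission of $o(n)$ windows each contribute $o(1/n)$. So (5) holds again.

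The conclusion extends by linearity to each $G_j$. By (3), or by independence, the part $G-G_j$ adds at most $C\|G-G_j\|_2^2/n$ to the mean square of the remainder. A sufficiently slow choice of $j=j(n)$ proves the first assertion. The other assertions follow from Lemma 5 and the central limit theorem for independent variables or stationary martingale differences. ∎

The lower bound needs control of a mixture likelihood. We use the standard inductive argument for polymer expansions (Dobrushin (1996)).

**Lemma 6.** *Let $H_e$ be complex random variables indexed by the vertices of a finite graph with degrees at most $N_1$, where $N_1\ge1$. Suppose that families indexed by disjoint, nonadjacent vertex sets are independent, and that $|H_e|\le\delta_0=(3N_1^22^{N_1+1})^{-1}$. Then $\Xi(V)=E\prod_{e\in V}(1+H_e)$ is nonzero for every vertex set $V$, and $|\Xi(V)/\Xi(V\setminus e)-1|\le1/2$ for $e\in V$.*

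**Proof.** Expand the product and group the terms containing $H_e$ by the connected component $\Gamma$ of $e$. This gives
$$\Xi(V)-\Xi(V\setminus e)=\sum_{\Gamma\ni e}E\Big(\prod_{e'\in\Gamma}H_{e'}\Big)\,\Xi(V\setminus\bar\Gamma),\tag{6}$$
where $\bar\Gamma$ consists of $\Gamma$ and its neighbors. By induction on $|V|$, we have $|\Xi(V\setminus\bar\Gamma)|\le2^{(N_1+1)|\Gamma|}|\Xi(V\setminus e)|$. At most $N_1^{2j}$ connected sets of size $j$ contain $e$. The right side of (6) is therefore at most $|\Xi(V\setminus e)|\sum_{j\ge1}3^{-j}$ in modulus. ∎

**Proof of Theorem 2.** We construct a mixture of first-order chains that imitates a given score of order $r$, both in its effect on $\theta$ and in its Fisher information.

*Step 1. Reductions.* Replace each density of $P^\circ$ by its Fejér mean in every torus argument, and then mix it with a small multiple of the constant density 1. The new law is arbitrarily close to $P^\circ$ and satisfies (C2) with room to spare. By Lemma 5 it suffices to treat such a law.

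We may thus assume that the transition densities are trigonometric polynomials of degree less than some $M_0$ in their torus arguments. We may also assume $\sigma_r^2(P^\circ)>0$. Expectation under $P^\circ$ is written $E^\circ$.

An *elementary score* has the form
$$a_0(Y_{t-\ell})\cdots a_{\ell-1}(Y_{t-1})\,\{a_\ell(Y_t)-Q_t^\circ a_\ell(Y_{t-1})\}.$$
Here $\ell=\min(r,t)$ for records and $\ell=r$ for a series. The $a_j$ are real trigonometric polynomials on $\mathbb T$, and bounded functions on the two end spaces. When $\ell=0$, the score is $a_0(Y_0)-E^\circ a_0$.

Finite sums of elementary scores are dense in the scores of order $r$. Fix such a sum $\zeta$ with $c_\zeta=E^\circ(\zeta^*\zeta)\ne0$. Fix also $R>0$, and put $z=(R/\sqrt n)^{1/r}$.

*Step 2. The prior.* Take $M=\lceil n^{(1+\eta')/d}\rceil$ with $\eta'>0$. If $r\ge2$, then $rs<d/2$, and we choose $\eta'$ so small that $zM^s\to0$. If $r=1$, no random fields occur in the links below, and any $\eta'$ will do.

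Let $\chi$ be smooth and supported in $(-1,1)^d$, with $\sum_{j\in\mathbb Z^d}\chi(\cdot-j)^2=1$. For $j\in\{1,\dots,M\}^d$, let $\chi_j(y)=\sum_{j'\in\mathbb Z^d}\chi(2M_0My-j-Mj')$. Define the random field
$$\Psi(y)=\exp(2\pi\mathrm iM_0y^{(1)})\sum_j\lambda_j\chi_j(y),$$
where the $\lambda_j$ are independent and uniform on the unit circle. Then $|\Psi|\le C$, $\|\Psi\|_{C^s}\le CM^s$, and
$$E\Psi(y)=E\Psi(y)^2=0,\qquad E|\Psi(y)|^2=1.$$
The frequencies of $\Psi$ in the first coordinate are odd multiples of $M_0$. Hence $Q_t^\circ\Psi=0$.

For each elementary score in $\zeta$, take new independent copies $\Psi_1,\dots,\Psi_{\ell-1}$, and put $\Psi_0=1$. For $\tau\in[\pi/3,2\pi/3]$, define its *links* by
$$L_j(y,y')=2z\,a_{j-1}(y)\,\mathrm{Re}\{\overline{\Psi_{j-1}(y)}\Psi_j(y')\},\qquad1\le j<\ell,$$
$$L_\ell(y,y')=z^{r-\ell+1}a_{\ell-1}(y)\{a_\ell(y')-Q_t^\circ a_\ell(y)\}\,\mathrm{Re}\{e^{\mathrm i\tau}\overline{\Psi_{\ell-1}(y)}\}.$$
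For records, attach $L_j$ to the transition into time $t-\ell+j$. When $\ell=0$, attach $z^r\cos\tau$ times the score to $q_0$ as a single link. For a series, attach all the links to the one transition density.

Let $H_t$ be the sum of the links attached to $q_t^\circ$, and put $q_t=q_t^\circ(1+H_t)$. Every link integrates to zero against $q_t^\circ(y,\cdot)$. Also, $H_t\to0$ uniformly and in the norms of (C2). For large $n$ we therefore obtain first-order Markov laws $P_{\lambda,\tau}\in\mathcal P(P^\circ,\varepsilon)$.

Call the drawing of one state a *step*. Call two points of $\mathbb T$ *close* if some $\chi_j$ is nonzero at both. The points close to a given point form a set of measure $O(M^{-d})$. The prior has the following two properties.

(i) *The prior expectation of a product of links of total degree less than $r$ in $z$, evaluated at any points, does not depend on $\tau$.*

Indeed, the links of one elementary score have total degree $r$. So for each elementary score some link $L_j$ is absent from the product. If it is the last link, that score contributes no $\tau$. Otherwise multiply $\Psi_j,\dots,\Psi_{\ell-1}$ by $e^{\mathrm i\tau}$. This preserves the prior, removes $\tau$ from $L_\ell$, and changes no other link except the absent $L_j$.

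(ii) *Consider consecutive steps whose states are pairwise not close, and choose at most one link at each step. The prior expectation of their product is zero unless the links form complete relays $L_1,\dots,L_\ell$ on consecutive steps. Each complete relay contributes $z^r\cos\tau$ times its elementary score.*

To see this, note that field values at different states are independent, as are different fields. A field entering a state must therefore be matched by its conjugate leaving that state. Writing each real part as half the sum of two conjugates, a relay leaves the factor $2^{\ell-1}2^{-\ell}(e^{\mathrm i\tau}+e^{-\mathrm i\tau})z^r=z^r\cos\tau$.

*Step 3. The target.* We show that, uniformly in $\tau$,
$$E_\lambda\{\theta(P_{\lambda,\tau})-\theta(P^\circ)-c_\zeta z^r\cos\tau\}^2=o(1/n).\tag{7}$$

Changing one $\lambda_j$ alters a transition density only when one of its arguments lies in a set of measure $O(M^{-d})$. This changes the law of a record by $O(M^{-d})$ in total variation. The same holds for a stationary window, because stationary densities satisfy $\|p-p'\|_1\le B\|p(Q-Q')\|_1$. There are $O(M^d)$ variables $\lambda_j$. The Efron-Stein inequality gives $\mathrm{Var}_\lambda\,\theta=O(M^{-d})=o(1/n)$.

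In a single record each field is evaluated at only one state, so the conclusion of (ii) always applies. The prior mean of the likelihood ratio is then $1+z^r\zeta\cos\tau+O(z^{2r})$, and (4) gives (7).

For a series, start the chain at time $-T$, with $T=\lceil\log n\rceil^2$, from the stationary law of $P^\circ$. This changes $\theta$ by $o(1/n)$. Two of the states up to time $k$ are close with probability $O(T^2M^{-d})$. Outside that event, (ii) shows that the prior mean of the likelihood ratio is
$$1+z^r\cos\tau\sum_{t=r-T}^k\zeta_t+O(T^2z^{2r}).$$
Again (4) gives (7).

*Step 4. The Fisher information of the mixture.* In the series model, draw the first state from the stationary law of $P^\circ$. This changes the law of the data by $O(z)$ in total variation.

Number the steps $e=1,2,\dots$ in time order, record after record. Let $H_e$ be the relevant $H_t$, evaluated at the states of step $e$. Relative to $P^\circ$, the mixture density of the first $e$ steps is $\Xi_e=E_\lambda\prod_{e'\le e}(1+H_{e'})$. The conditional density ratio at step $e$ is
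$$1+F_e=\Xi_e/\Xi_{e-1}.$$

Fix an integer $N_0>1/\eta'$. Stop the experiment as soon as some point of $\mathbb T$ is close to more than $N_0$ of the observed states. All conditional densities are at most $B$. The probability of ever stopping is therefore $O(n^{N_0+1}M^{-dN_0})=o(1)$.

Join two steps if a torus state of one equals, or is close to, a torus state of the other. Nonadjacent sets of steps involve disjoint sets of the $\lambda_j$. Up to and including the stopping step, the degrees are at most $4(N_0+1)$.

Each $H_e$ is a polynomial in $z$, $\cos\tau$ and $\sin\tau$ that vanishes at $z=0$. Regard $z$ and $\tau$ as complex variables. By Lemma 6 there is $z_0>0$, independent of $n$ and of the data, such that $F_e$ is analytic and $|F_e|\le1/2$ for $|z|\le z_0$ and $|\mathrm{Im}\,\tau|\le1$.

By (i), the Taylor coefficients of $\Xi_e$ of order less than $r$ in $z$ do not depend on $\tau$. Since $\Xi_e=1$ at $z=0$, the same is true of $F_e$. Cauchy's estimates give, for real $\tau$,
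$$|F_e|\le Cz,\qquad|\partial_\tau F_e|\le Cz^r.\tag{8}$$

Call step $e$ *clean* if no torus state of $e$, or of the $r$ preceding steps of the same path, is close to another state observed so far. The first $r$ steps of a series are counted as not clean. Any other step fails to be clean with probability $O(nM^{-d})=o(1)$.

For a clean step, a connected set $\Gamma\ni e$ with $|\Gamma|\le r$ is a run of consecutive steps ending at $e$. Larger sets contribute only to orders above $r$ in (6). By (ii), the expansion of $F_e$ in $z$ begins with $z^r\zeta_e\cos\tau$, where $\zeta_e$ is the score at that step. Cauchy's estimates now give
$$\partial_\tau F_e=-z^r\zeta_e\sin\tau+O(z^{r+1}).\tag{9}$$

The information in the stopped experiment is the sum of the conditional informations $E\{\partial_\tau F_e/(1+F_e)\}^2$ over the steps taken. Under the mixture, the law of each record or window is within $O(z)$ of its law under $P^\circ$. Using (9) for clean steps and (8) for the others, the information for $\tau$ is at most
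$$nz^{2r}\{E^\circ\zeta^2\sin^2\tau+o(1)\}.$$
The information for $\cos\tau\in[-1/2,1/2]$ is therefore at most $R^2E^\circ\zeta^2+o(1)$, uniformly.

*Step 5. Conclusion.* We use the van Trees inequality (Gill and Levit (1995)) with a squared cosine prior. It states that, in a smooth family on $[-1/2,1/2]$ with information at most $I_0$, every estimator has maximal mean squared error at least $1/(I_0+4\pi^2)$. Our stopped likelihood is a positive trigonometric polynomial in $\tau$, so the inequality applies.

Suppose that, along a subsequence, $nE_P(\tilde\theta-\theta)^2\le\varrho$ on $\mathcal P(P^\circ,\varepsilon)$. Estimate $\cos\tau$ by $\sqrt n\{\tilde\theta-\theta(P^\circ)\}/(Rc_\zeta)$, truncated to $[-1,1]$. By (7), its mean squared error under the mixture is at most $\varrho/(Rc_\zeta)^2+o(1)$. This loss is bounded, so the stopping and the change of initial law alter the risk by $o(1)$. Hence
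$$\varrho\ge\frac{c_\zeta^2}{E^\circ\zeta^2+4\pi^2/R^2}.$$
Let $R\to\infty$ and then $\zeta\to\zeta^*$. The right side tends to $\sigma_r^2(P^\circ)$. ∎

**Proof of Theorem 3.** (a) Here $g_0=K_b(x-\cdot)$, so $\|g_0\|_1=O(1)$ and $\|g_0\|_2^2=O(1/b)$. The right side of (5) is $o\{1/(nb)\}$. The Markov property gives
$$\varphi_r=g_0(X)f_r(Y_r)-\theta+\sum_{t=r+1}^kE\{g_0(X)\mid Y_{t-r}\}\{f_t(Y_t)-f_{t-1}(Y_{t-1})\}.$$
The last sum has mean zero and is bounded, by (C2). Its average is therefore negligible on the scale $(nb)^{-1/2}$.

By Bernstein's inequality, the denominator of $\hat m_r$ is $\{1+o(1)\}Eg_0$ outside an event of probability smaller than any power of $n$. It follows that
$$\hat m_r(x)-m_b(x)=\frac1{nEg_0}\sum_{i=1}^ng_0(X_i)\{f_r(Y_{r,i})-m_b(x)\}+o_{L^2}\{(nb)^{-1/2}\}.\tag{10}$$
The truncation is negligible because the leading term has fourth moment $O\{(nb)^{-2}\}$.

The leading term has mean zero and variance
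$$\frac{E\big(g_0(X)^2[u_r(X)+\{m(X)-m_b(x)\}^2]\big)}{n(Eg_0)^2}.$$
On $\mathcal P(P^\circ,\varepsilon)$, the functions $p_X$, $m$ and $u_r$ are uniformly within $O(\varepsilon)$ of those of $P^\circ$. This variance is thus $\{V_r+O(\varepsilon)+o(1)\}/(nb)$.

(b) Follow the proof of Theorem 2. After Step 1, take $z=(R/\sqrt{nb})^{1/r}$, $a_0=K((x-\cdot)/b)$ and
$$\zeta=a_0(X)\{f_r^\circ(Y_r)-m^\circ(X)\}=\sum_{t=1}^ra_0(X)\{f_t^\circ(Y_t)-f_{t-1}^\circ(Y_{t-1})\}.$$
This is a sum of $r$ uniformly bounded elementary scores, each beginning with the factor $a_0$. For $r\ge2$, the assumption $rs<\gamma d/2$ allows $zM^s\to0$.

The law of $X$ is not perturbed, so $m_b(x)$ is the expectation of $a_0(X)Z/E^\circ a_0$. Step 3, applied conditionally on $X$, gives (7) with error $o\{1/(nb)\}$ and with $c_\zeta=E^\circ\zeta^2/E^\circ a_0$.

Step 4 needs to be localized. Call a record *local* if $a_0(X)\ne0$, and join two records if they contain close states. The mixture likelihood factors over the components of this graph. In a component with no local record, every first link vanishes. The rotation in (i) then removes $\tau$ to all orders, so the steps of that component have $\partial_\tau F_e=0$.

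Now count the records that are connected to a different local record, together with the local records having a state close to another state. Under every $P_{\lambda,\tau}$, counting paths of distinct records bounds their expected number by
$$Cnb\sum_{j\ge1}(CnM^{-d})^j=o(nb).$$
By (8), they contribute $o(1)$ to the information. All steps of the remaining local records are clean. By (9), the information for $\cos\tau$ is at most $R^2E^\circ\zeta^2/b+o(1)$.

Apply Step 5 along subsequences on which the bounded quantities $c_\zeta$ and $E^\circ\zeta^2/b$ converge. It gives the lower bound
$$\liminf_{n\to\infty}\frac{b\,E^\circ\zeta^2}{(E^\circ a_0)^2}=\liminf_{n\to\infty}\frac{b\,E^\circ\{a_0(X)^2u_r^\circ(X)\}}{(E^\circ a_0)^2}.$$
The approximation in Step 1 changes the last ratio by an arbitrarily small amount, uniformly in $b$. For the original $P^\circ$, the ratio tends to $V_r$. ∎
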